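# A short proof of the convergence of inexact Newton methods under weak Lipschitz condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the theorem of Chen and Li on inexact Newton methods with scaled residual control, for systems whose derivative satisfies the radius Lipschitz condition with a nondecreasing $L$ average around a nonsingular zero. The convergence ball, the error bound and the contraction factor are the same as theirs. The proof rests on one integration by parts and the triangle inequality, and needs neither a bound for the inverse Jacobian nor a majorant function. Their companion theorems on modified and Newton-like methods take a few more lines. An example shows that their theorem on Newton-like methods under the center Lipschitz condition alone fails as printed, and a corrected form is proved.

*MSC:* 65H10

*Keywords:* Nonlinear systems; Inexact Newton methods; Radius Lipschitz condition; Convergence ball

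## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R^n$, and let $x^*$ be a solution of

$$f(x)=0. \tag{1.1}$$

Starting from $x_0$, an inexact method with scaled residual control computes

$$x_{k+1}=x_k+\Delta_k,\qquad B_k\Delta_k=-f(x_k)+r_k,\qquad \|P_kr_k\|\le\theta_k\|P_kf(x_k)\|, \tag{1.2}$$

where $B_k$ and $P_k$ are invertible matrices and $\theta_k\ge0$. The choice $B_k=f'(x_k)$ gives the inexact Newton method, and $B_k=f'(x_0)$ gives the modified inexact Newton method. Other approximations of $f'(x_k)$ give inexact Newton-like methods. The vector norm is arbitrary, matrices carry the subordinate norm, and $\operatorname{cond}(A)=\|A\|\,\|A^{-1}\|$.

Inexact Newton methods were introduced by Dembo, Eisenstat and Steihaug [3]. Ypma [8] measured the inexactness relative to the exact Newton correction. Morini [6] studied (1.2), restricting $\theta_k$ through a condition number. For the exact method, Wang [7] found the convergence ball under the radius Lipschitz condition with $L$ average. Chen and Li [2] extended Wang's result to (1.2), and their Theorem 3.1 is the main subject of this note.

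The proof in [2] bounds the inverse Jacobian by Banach's lemma, bounds the linearization error by a double integral, estimates the length of the Newton step, and proves a monotonicity lemma for an integral quotient. The closest later work is that of Ferreira and Gonçalves [4], who recast the argument in terms of a majorant function. They keep all four stages (Lemmas 10–12 and Proposition 7 in the arXiv version), and so do the extensions [1,5].

Here we argue as follows. Let $z$ be the exact Newton iterate from $x$. The linearization of $f$ about a point $y$, evaluated at $z$, equals $f'(x^*)(z-x^*)$ when $y=x^*$ and vanishes when $y=x$. Moving $y$ along the segment between these points and adding up the changes gives

$$\|z-x^*\|\le\int_0^{\|x-x^*\|}L(u)\,\bigl(u+\|z-x^*\|\bigr)\,du .$$

Solving this linear inequality produces the numerator and the denominator of Wang's bound together, so the first two stages are not needed. The third becomes a triangle inequality, and the monotonicity can be read off from the resulting formula.

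The bound in Lemma 2.1 is Wang's, and the identity behind it is a rearrangement of Taylor's formula with a Stieltjes remainder. The treatment of the residual follows [6,8], and an integral over $[0,1]$ is also used to obtain monotonicity in [4]. What we contribute is the shorter route to the theorem, together with the correction in Section 5. The complete proof of the main theorem is Section 2 and the proof of Theorem 3.1.

## 2. Preliminaries

Throughout, $f(x^*)=0$, $f$ is continuously differentiable in the open ball $B(x^*,r)$, and $f'(x^*)$ is invertible. Write

$$\rho(x)=\|x-x^*\|,\qquad x^\tau=x^*+\tau(x-x^*).$$

The function $L$ is positive, nondecreasing and integrable on $(0,r)$. We put $a(t)=\int_0^tL(u)\,du$ and assume $a(r)<1$, as is implicit in [2] (see Section 6).

The *radius Lipschitz condition with $L$ average* is

$$\|f'(x^*)^{-1}(f'(x)-f'(x^\tau))\|\le\int_{\tau\rho(x)}^{\rho(x)}L(u)\,du,\qquad x\in B(x^*,r),\quad 0\le\tau\le1. \tag{2.1}$$

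Its case $\tau=0$ is the *center Lipschitz condition with $L$ average*,

$$\|f'(x^*)^{-1}f'(x)-I\|\le a(\rho(x)),\qquad x\in B(x^*,r). \tag{2.2}$$

Either condition makes $f'(x)$ invertible in the ball, since $f'(x)v=0$ gives $\|v\|\le a(r)\|v\|$ and hence $v=0$.

For $0<t\le r$ let

$$K(t)=\frac{\int_0^1\tau L(\tau t)\,d\tau}{1-a(t)}=\frac{\int_0^tL(u)u\,du}{t^2\bigl(1-\int_0^tL(u)\,du\bigr)}. \tag{2.3}$$

The first expression shows that $K$ is positive and nondecreasing, because $L$ and $a$ are nondecreasing.

**Lemma 2.1.** *Assume (2.1). Let $0<\rho(x)<r$ and $z=x-f'(x)^{-1}f(x)$. Then*

$$\rho(z)\le K(\rho(x))\,\rho(x)^2 .$$

**Proof.** Put $t=\rho(x)$ and $H(\tau)=f'(x^*)^{-1}f'(x^\tau)$. Since $H$ is continuous and $x^\tau$ is affine in $\tau$, Riemann–Stieltjes integration by parts gives

$$\int_0^1 dH(\tau)\,(x^\tau-z)=H(1)(x-z)-H(0)(x^*-z)-\int_0^1H(\tau)(x-x^*)\,d\tau=z-x^* .$$

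Indeed, $H(0)=I$, while $H(1)(x-z)$ and the last integral both equal $f'(x^*)^{-1}f(x)$.

Condition (2.1), applied at the point $x^\tau$, gives $\|H(\tau)-H(\sigma)\|\le\int_\sigma^\tau tL(st)\,ds$ for $0\le\sigma<\tau\le1$. Also $\|x^\tau-z\|\le\tau t+\rho(z)$. Estimating the Riemann–Stieltjes sums term by term, we obtain

$$\rho(z)\le\int_0^1\bigl(\tau t+\rho(z)\bigr)\,tL(\tau t)\,d\tau=t^2\int_0^1\tau L(\tau t)\,d\tau+a(t)\rho(z).$$

Solving for $\rho(z)$ proves the lemma. □

## 3. Convergence of inexact methods with scaled residual control

If some $x_k$ equals $x^*$, then $r_k=0$ and the iteration stays at $x^*$. We therefore leave this trivial case aside. By (2.3), the following statement is Theorem 3.1 of [2].

**Theorem 3.1.** *Assume (2.1). In (1.2) let $B_k=f'(x_k)$ and $\upsilon_k=\theta_k\operatorname{cond}(P_kf'(x_k))\le\upsilon<1$. Suppose that*

$$\upsilon+(1+\upsilon)K(r)\,r\le1. \tag{3.1}$$

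*Then for every $x_0\in B(x^*,r)$ the iterates are well defined, converge to $x^*$, and satisfy*

$$\rho(x_{k+1})\le\bigl(\upsilon+(1+\upsilon)K(\rho(x_0))\rho(x_k)\bigr)\rho(x_k)\le q\,\rho(x_k), \tag{3.2}$$

*where*

$$q=\upsilon+(1+\upsilon)K(\rho(x_0))\rho(x_0)<1. \tag{3.3}$$

**Proof.** Since $K(\rho(x_0))\rho(x_0)<K(r)r$, condition (3.1) gives $q<1$.

Suppose that $\rho(x_k)\le\rho(x_0)$. Put $J=f'(x_k)$ and $z=x_k-J^{-1}f(x_k)$. By (1.2),

$$x_{k+1}-z=(P_kJ)^{-1}P_kr_k,\qquad P_kf(x_k)=P_kJ(x_k-z),$$

so $\|x_{k+1}-z\|\le\upsilon_k\|x_k-z\|$. The triangle inequality yields

$$\rho(x_{k+1})\le\rho(z)+\upsilon_k\|x_k-z\|\le\upsilon_k\rho(x_k)+(1+\upsilon_k)\rho(z). \tag{3.4}$$

By Lemma 2.1, $\rho(z)\le K(\rho(x_0))\rho(x_k)^2$, and (3.2) follows. In particular $\rho(x_{k+1})\le\rho(x_0)$. By induction, (3.2) holds for all $k$, and $\rho(x_k)\le q^k\rho(x_0)\to0$. □

We turn to the two companion results, Theorems 3.2 and 3.3 of [2]. For the first, let

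$$M(t)=\frac{\int_0^1(1-\tau)L(\tau t)\,d\tau}{1-a(t)}=\frac{\int_0^tL(u)(t-u)\,du}{t^2(1-a(t))}.$$

Like $K$, this function is positive and nondecreasing.

**Theorem 3.2.** *Assume (2.2). In (1.2) let $B_k=f'(x_0)$ and $\upsilon_k=\theta_k\operatorname{cond}(P_kf'(x_0))\le\upsilon<1$. Put*

$$Q(t)=(1+\upsilon)M(t)\,t+\frac{\upsilon+a(t)}{1-a(t)},$$

*and suppose that $Q(r)\le1$. Then for every $x_0\in B(x^*,r)$ the iterates converge to $x^*$. With $s=\rho(x_0)$ we have $Q(s)<1$ and*

$$\rho(x_{k+1})\le\Bigl((1+\upsilon_k)M(s)\rho(x_k)+\frac{\upsilon_k+a(s)}{1-a(s)}\Bigr)\rho(x_k)\le Q(s)\rho(x_k). \tag{3.5}$$

**Proof.** Consider any $0<s<r$ and any $x,y$ with $t=\rho(x)\le s$ and $\rho(y)\le s$. Put $z=x-f'(y)^{-1}f(x)$, and define $H$ as in Lemma 2.1. Since $f'(y)(x-z)=f(x)$,

$$z-x^*=\int_0^1(I-H(\tau))(x-x^*)\,d\tau+\bigl(f'(x^*)^{-1}f'(y)-I\bigr)(x-z).$$

By (2.2), the first term has norm at most

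$$t\int_0^1a(\tau t)\,d\tau=t^2\int_0^1(1-\tau)L(\tau t)\,d\tau\le(1-a(s))M(s)\,t^2,$$

and the second has norm at most $a(s)(t+\rho(z))$. Hence

$$\rho(z)\le M(s)\,t^2+\frac{a(s)}{1-a(s)}\,t. \tag{3.6}$$

Now take $s=\rho(x_0)$, $y=x_0$ and $x=x_k$, supposing that $\rho(x_k)\le s$. The derivation of (3.4) applies with $J=f'(x_0)$, and inserting (3.6) into (3.4) gives (3.5). As $Q$ is strictly increasing, $Q(s)<1$, and induction completes the proof. □

**Theorem 3.3.** *Assume (2.1). In (1.2) let $\theta_k\operatorname{cond}(P_kf'(x_k))\le\upsilon<1$ and*

$$\|B_k^{-1}f'(x_k)\|\le\omega_1,\qquad\|B_k^{-1}f'(x_k)-I\|\le\omega_2 .$$

*Suppose that $\omega_2+\omega_1\upsilon+\omega_1(1+\upsilon)K(r)r\le1$. Then for every $x_0\in B(x^*,r)$ the iterates converge to $x^*$ and satisfy*

$$\rho(x_{k+1})\le\bigl(\omega_2+\omega_1\upsilon+\omega_1(1+\upsilon)K(\rho(x_0))\rho(x_k)\bigr)\rho(x_k)\le q\,\rho(x_k), \tag{3.7}$$

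*where $q=\omega_2+\omega_1\upsilon+\omega_1(1+\upsilon)K(\rho(x_0))\rho(x_0)<1$.*

**Proof.** Necessarily $\omega_1>0$, so $q<1$ as before. Suppose that $\rho(x_k)\le\rho(x_0)$. Let

$$\tilde x=x_k+f'(x_k)^{-1}(r_k-f(x_k))$$

be the inexact Newton iterate with the same residual, and put $T=B_k^{-1}f'(x_k)$. Then

$$x_{k+1}-x^*=(I-T)(x_k-x^*)+T(\tilde x-x^*),$$

so $\rho(x_{k+1})\le\omega_2\rho(x_k)+\omega_1\rho(\tilde x)$. Bounding $\rho(\tilde x)$ by (3.4) and Lemma 2.1 gives (3.7), and induction completes the proof. □

## 4. Applications

For constant $L$ we have $a(t)=Lt$ and $K(t)=M(t)=L/(2(1-Lt))$. Solving the conditions on $r$ recovers the radii in Section 4 of [2].

**Corollary 4.1.** *Let $L$ be constant. The conditions on $r$ in Theorems 3.1, 3.2 and 3.3 are, respectively,*

$$r\le\frac{2(1-\upsilon)}{L(3-\upsilon)},\qquad r\le\frac{2(1-\upsilon)}{L(5+\upsilon)},\qquad r\le\frac{2(1-\omega_1\upsilon-\omega_2)}{L(2+\omega_1-\omega_1\upsilon-2\omega_2)},$$

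*where in the last case $\omega_1\upsilon+\omega_2<1$ is required.*

## 5. Convergence under the center Lipschitz condition

The proofs of Theorems 3.1 and 3.3 use (2.1) only for the invertibility of $f'$ and for Lemma 2.1. Under (2.2) alone, the role of $K$ is taken by the positive nondecreasing function

$$C(t)=\frac{\int_0^1(2-\tau)L(\tau t)\,d\tau}{1-a(t)}=\frac{\int_0^tL(u)(2t-u)\,du}{t^2(1-a(t))}.$$

**Theorem 5.1.** *Theorems 3.1 and 3.3 remain true when (2.1) is replaced by (2.2) and $K$ is replaced by $C$.*

**Proof.** Take $y=x$ and $s=t$ in (3.6). Since $a(t)=t\int_0^1L(\tau t)\,d\tau$, this gives $\rho(z)\le C(t)t^2$. Use this inequality in place of Lemma 2.1. □

**Remark 5.1.** Theorem 5.1 of [2] asserts the same conclusion with $\int_0^tL(u)(2t+(\upsilon-1)u)\,du$ in place of $(1+\upsilon)\int_0^tL(u)(2t-u)\,du$. The two agree for $\upsilon=0$. For the inexact Newton method with constant $L$, the radius asserted in [2, Corollary 5.2] is $2(1-\upsilon)/(L(5-\upsilon))$, whereas ours is $2(1-\upsilon)/(L(5+\upsilon))$.

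The proof in [2] uses its inequality (2.10), which was established only under the radius condition. The next example shows that both of these assertions fail as printed. Theorem 5.2 of [2] is printed with the radius condition and is not affected. Its convergence ball and error bound follow from Theorem 3.1, because $(1+\upsilon)u\le2t+(\upsilon-1)u$ for $u\le t$.

**Example 5.1.** Let $n=1$ and $x^*=0$, and define the odd function $f$ by $f(0)=0$ and

$$f'(x)=1+|x|\bigl(1-2\min\{1,5|x|\}^{10}\bigr).$$

Then $f'$ is continuous and $|f'(x)-1|\le|x|$, so (2.2) holds with $L=1$. Moreover,

$$f'(1/5)=\frac45,\qquad f(1/5)=\frac15+\frac1{25}\Bigl(\frac12-\frac16\Bigr)=\frac{16}{75}.$$

Take $B_k=f'(x_k)$, $P_k=1$, $\theta_k=\upsilon=1/2$ and $r_k=-f(x_k)/2$. The radius asserted in [2] is $2/9$, so $x_0=1/5$ is admissible. However,

$$x_1=\frac15-\frac32\cdot\frac{16}{75}\cdot\frac54=-\frac15 ,$$

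and by symmetry $x_k=(-1)^k/5$ for all $k$. The radius given by Theorem 5.1 above is $2/11$, which excludes this starting point.

## 6. Discussion of the assumptions

Two conventions of [2] have been made explicit. First, the conditions on $r$ in [2] have $1-\int_0^rL(u)\,du$ as a denominator, and the proofs there take it to be positive. This is our assumption $a(r)<1$. Without it, (3.1) would hold for arbitrarily large $r$ when $L$ is constant.

Second, Theorem 3.2 of [2] defines $\upsilon_k$ through $P_0$, and its proof uses $P_0$ as the scaling matrix at every step. This is the case $P_k=P_0$ of our Theorem 3.2.

## References

[1] T. Bittencourt, O.P. Ferreira, Local convergence analysis of inexact Newton method with relative residual error tolerance under majorant condition in Riemannian manifolds, arXiv:1309.4734.

[2] J. Chen, W. Li, Convergence behaviour of inexact Newton methods under weak Lipschitz condition, J. Comput. Appl. Math. 191 (2006) 143–164.

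[3] R.S. Dembo, S.C. Eisenstat, T. Steihaug, Inexact Newton methods, SIAM J. Numer. Anal. 19 (1982) 400–408.

[4] O.P. Ferreira, M.L.N. Gonçalves, Local convergence analysis of inexact Newton-like methods under majorant condition, Comput. Optim. Appl. 48 (2011) 1–21; arXiv:0807.3903.

[5] M.L.N. Gonçalves, Local convergence of inexact Gauss–Newton like methods for injective-overdetermined systems of equations under a majorant condition, arXiv:1306.6937.

[6] B. Morini, Convergence behaviour of inexact Newton methods, Math. Comp. 68 (1999) 1605–1613.

[7] X. Wang, Convergence of Newton's method and uniqueness of the solution of equations in Banach space, IMA J. Numer. Anal. 20 (2000) 123–134.

[8] T.J. Ypma, Local convergence of inexact Newton methods, SIAM J. Numer. Anal. 21 (1984) 583–590.
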